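Claude

*Autonomous unpublished manuscript*

# THE REACH OF THE IMPLICIT LAGRANGIAN: A CLASSIFICATION OF ITS GAP FUNCTIONS

ABSTRACT

Tseng, Yamashita and Fukushima obtained the implicit Lagrangian by linearizing and regularizing a bilinear gap function. They proved that it lies between two multiples of the squared residual and changes sign when its parameter is inverted. They asked whether other gap functions have these properties, and expected that none do. We answer this question for every continuously differentiable gap function $p$ and every nonempty closed convex set $\mathcal C\subseteq\Re^l$. The two bounds hold exactly for an explicit family of functions indexed by convex sets. The sign change holds exactly when $p=d_D^2-\frac12d_{\mathcal C\cap D}^2$, where $d_S$ is the distance to $S$ and $D$ is a closed convex set whose reflection satisfies a Pythagorean identity with $\mathcal C$. For twice differentiable $p$, this forces $p$ to be quadratic and $\mathcal C$ to be a translate of a cone that is self-dual for the quadratic form. Apart from dummy variables, the zero sets so obtained are precisely the graphs of nonexpansive norm-preserving maps.

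KEY WORDS. Implicit Lagrangian, merit function, forward–backward envelope, self-dual cone, maximal monotone operator.

## 1 Introduction

Mangasarian and Solodov [MaS93] introduced the implicit Lagrangian as an unconstrained merit function for complementarity problems, and Luo et al. [LMRS94] compared it with the natural residual. Tseng, Yamashita and Fukushima [TYF96] extended it to all closed convex cones by a construction that makes sense for any smooth function and any closed convex set. Two lines of work followed. Peng [Pen97] and Yamashita, Taji and Fukushima [YTF97] carried the residual bounds over to variational inequalities by means of the D-gap function. The general construction reappeared as the forward–backward envelope [PaB13], [STP17], which is known to be differentiable when the smooth function is twice continuously differentiable.

To our knowledge, neither line has addressed the question posed after Proposition 2.2 of [TYF96]. For which functions and sets does the construction retain the two-sided residual bound? For which does it retain the symmetry in the parameter? The authors of [TYF96] doubted that the upper bound or the symmetry could survive a change of gap function. We show that both can, and we determine exactly when.

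Let $\mathcal C\subseteq\Re^l$ be nonempty, closed and convex, let $p:\Re^l\to\Re$ be continuously differentiable, and put $F=-\nabla p$. For $\alpha>0$ define
$$
\pi_\alpha(z)=\min_{\zeta\in\mathcal C}\Big\{p(z)-\langle F(z),\zeta-z\rangle+\frac1{2\alpha}\|\zeta-z\|^2\Big\},\tag{1}
$$
and write the minimizer as $z-r_\alpha(z)$. The two properties in question, required for all $z$ and all $\alpha>0$, are
$$
\frac{1-\alpha}{2}\|r_1(z)\|^2\ \le\ \pi_\alpha(z)\ \le\ \frac{1-\alpha}{2\alpha}\|r_1(z)\|^2,\tag{I}
$$
$$
\pi_\alpha(z)=-\pi_{1/\alpha}(z).\tag{E}
$$
Under (I), each $\pi_\alpha$ with $\alpha<1$ is nonnegative and vanishes exactly on the *zero set* $\Gamma=\{z:r_1(z)=0\}$. For $p(u,v)=-\langle u,v\rangle$ and $\mathcal C=\mathcal K\times\mathcal K^\circ$, with $\mathcal K$ a closed convex cone, (I) and (E) together are formula (5) of [TYF96].

Our results are the following. First, we list all $p$ satisfying (I) (Theorem 3.1). Second, we characterize all pairs $(p,\mathcal C)$ satisfying (E) (Theorem 4.1). This is the main result. The pairs include nonquadratic functions and sets that are not cones, and for all of them $\pi_\alpha$ is differentiable (Theorem 4.2). Third, we show that for twice differentiable $p$ only quadratic forms and their self-dual cones remain, up to translation (Theorem 5.1). These give merit functions for exactly the equations $B(x)=\phi(A(x))$ with $\phi$ nonexpansive and norm-preserving (Theorem 5.2). Finally, keeping the bilinear $p$ but replacing $\mathcal C$ by a convex function gives exactly the maximal monotone inclusions (Theorem 6.1). The last two results concern existence, and we do not claim that the merit functions are cheap to evaluate.

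For a closed convex set $S$, we write $P_S$, $d_S$, $N_S$ and $\delta_S$ for its projection, distance function, normal cone and indicator function. We abbreviate $P_{\mathcal C}$ to $P$, and $Q$ denotes the projection onto the recession cone $\mathcal C_\infty$ of $\mathcal C$. We often use $\nabla\frac12d_S^2=I-P_S$ and $\nabla\frac12\|Q\cdot\|^2=Q$. An asterisk denotes a convex conjugate or an adjoint. The columns of $\nabla A$ are the gradients of the components of $A$.

## 2 Properties of $\pi_\alpha$

We omit the argument $z$ when it is clear. Completing the square in (1) gives
$$
\pi_\alpha=p-\frac\alpha2\|F\|^2+\frac1{2\alpha}d_{\mathcal C}^2(z+\alpha F),\qquad r_\alpha=z-P(z+\alpha F),\tag{2}
$$
and the optimality condition for (1) is
$$
F+r_\alpha/\alpha\in N_{\mathcal C}(z-r_\alpha).\tag{3}
$$
Wherever $\nabla p$ is differentiable, (2) yields the familiar formula (cf. [STP17])
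$$
\nabla\pi_\alpha=(I/\alpha-\nabla^2p)\,r_\alpha.\tag{4}
$$

**Proposition 2.1** *Property (I) holds if and only if $\pi_1\equiv0$. In particular, (E) implies (I).*

Proof. Taking $\alpha=1$ in (I) or (E) gives $\pi_1\equiv0$. Conversely, suppose that $\pi_1=p+\langle F,r_1\rangle+\frac12\|r_1\|^2=0$. The choice $\zeta=z-r_1$ in (1) gives the upper bound. For $\zeta=z+s\in\mathcal C$, (3) gives $\langle F+r_1,s+r_1\rangle\le0$. So the objective in (1) is at least
$$
\tfrac12\|r_1\|^2+\langle r_1,s\rangle+\tfrac1{2\alpha}\|s\|^2\ \ge\ \tfrac{1-\alpha}2\|r_1\|^2.\qquad\square
$$

[In [TYF96], $p$ is assumed nonnegative on $\mathcal C$ and of at most quadratic growth. If the growth constant is scaled to one, this gives $\pi_1\ge0$, so the upper bound alone is equivalent to (I). We need neither assumption.]

**Proposition 2.2** *If (E) holds, then, for all $z$ and $\alpha>0$,*
$$
\|r_\alpha(z)\|=\alpha\|r_{1/\alpha}(z)\|,\tag{5}
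$$
$$
d_{\mathcal C}(z)=\|QF(z)\|.\tag{6}
$$

Proof. We have $\partial\pi_\alpha/\partial\alpha=-\|r_\alpha\|^2/(2\alpha^2)$, so differentiating (E) in $\alpha$ gives (5). Now let $\alpha\downarrow0$. For $\zeta\in\mathcal C$, the sets $\alpha(\mathcal C-\zeta)$ decrease to $\mathcal C_\infty$, so $\alpha d_{\mathcal C}(z+F/\alpha)\to d_{\mathcal C_\infty}(F)$. By (2),
$$
2\alpha\pi_\alpha\to d_{\mathcal C}^2(z),\qquad 2\alpha\pi_{1/\alpha}\to d^2_{\mathcal C_\infty}(F)-\|F\|^2=-\|QF\|^2.\qquad\square
$$

## 3 Gap Functions Satisfying the Inequalities

Call a nonempty closed convex set $D$ *admissible* if $P$ is injective on $D$ and $\sup_{\zeta\in\mathcal C}\langle e,\zeta\rangle=\infty$ for every nonzero recession direction $e$ of $D$.

**Theorem 3.1** *The continuously differentiable functions $p$ satisfying (I) are exactly the functions*
$$
p(z)=\tfrac12\inf_{y\in D}\big\{\|z-y\|^2-d_{\mathcal C}^2(y)\big\}\tag{7}
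$$
*with $D$ admissible. For such $p$, the function $h=\frac12\|\cdot\|^2-p$ is convex, and*
$$
z+F(z)=y\iff y\in D\ \text{ and }\ z-Py\in N_D(y).\tag{8}
$$
*In particular, $D$ is the range of $I+F$, and $\Gamma=P(D)$.*

Proof. Let
$$
\kappa(y)=\max_{\zeta\in\mathcal C}\{\langle y,\zeta\rangle-\tfrac12\|\zeta\|^2\}=\tfrac12\|y\|^2-\tfrac12d^2_{\mathcal C}(y).
$$
Then $\kappa$ is convex, $\nabla\kappa=P$, $\nabla h=I+F$, and
$$
\pi_1(z)=\min_{\zeta\in\mathcal C}\{\tfrac12\|\zeta\|^2-h(z)-\langle\nabla h(z),\zeta-z\rangle\}=\langle z,\nabla h(z)\rangle-h(z)-\kappa(\nabla h(z)).\tag{9}
$$

Assume $\pi_1\equiv0$. We prove that $h$ is convex by the averaging argument that underlies the Hopf–Lax formula. For $\zeta\in\mathcal C$ and $z\in\Re^l$, (9) shows that $\varphi(\lambda)=h(\lambda z+(1-\lambda)\zeta)-\frac12\|\zeta\|^2$ satisfies $\varphi\le\lambda\varphi'$. Thus $\varphi(\lambda)/\lambda$ is nondecreasing, and
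$$
h(\lambda z+(1-\lambda)\zeta)\le\lambda h(z)+\tfrac{1-\lambda}2\|\zeta\|^2,\qquad0<\lambda\le1.\tag{10}
$$

Fix $z_0$. By Peano's theorem, the equation $\dot z=P\nabla h(z)-z$ has a maximal forward solution from $z_0$. Put $\zeta(t)=P\nabla h(z(t))$, the minimizer in (9). Then
$$
\tfrac d{dt}(e^tz)=e^t\zeta,\qquad \tfrac d{dt}(e^th(z))=\tfrac12e^t\|\zeta\|^2.
$$
Let $\lambda=e^{-t}$, and let a bar denote the mean over $[0,t]$ with weight $e^s$. Integration gives
$$
z(t)=\lambda z_0+(1-\lambda)\bar\zeta,\qquad h(z(t))=\lambda h(z_0)+\tfrac{1-\lambda}2\overline{\|\zeta\|^2}.
$$
Since $\bar\zeta\in\mathcal C$, (10) gives $\overline{\|\zeta\|^2}\le\|\bar\zeta\|^2$, so $\zeta(t)$ is a constant $\zeta_0$. The solution therefore exists for all $t\ge0$, and (10) is an equality at $(z_0,\zeta_0)$ for every $\lambda\in(0,1]$.

The two sides of (10) must then have the same $z$-gradient there, so $\nabla h(\lambda z_0+(1-\lambda)\zeta_0)=\nabla h(z_0)$. Letting $\lambda\downarrow0$, we find that $h(\zeta_0)=\frac12\|\zeta_0\|^2$ and that $h$ has the same tangent plane at $\zeta_0$ as at $z_0$. Now take $\zeta=\zeta_0$ in (10), subtract $h(\zeta_0)$, divide by $\lambda$, and let $\lambda\downarrow0$. This shows that $h$ lies above that tangent plane. As $z_0$ was arbitrary, $h$ is convex.

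By (9), $h^*=\kappa$ on the range of $\nabla h$, which contains the relative interior of $\operatorname{dom}h^*$. Hence $h^*=\kappa+\delta_D$, where $D$ is the closure of $\operatorname{dom}h^*$ [Roc70, Corollary 7.3.4].

It remains to examine $h=(\kappa+\delta_D)^*$, which is (7), for an arbitrary nonempty closed convex $D$. The recession function of $\kappa$ is the support function of $\mathcal C$. So $h$ is finite everywhere exactly when the second admissibility condition holds [Roc70, Theorem 13.3 and Corollary 13.3.1].

A finite $h$ is continuously differentiable exactly when the sets $\partial h^*(y)=Py+N_D(y)$, $y\in D$, are pairwise disjoint. If $Py=Py'$, the corresponding sets meet. If they meet, monotonicity of $N_D$ gives
$$
\|Py-Py'\|^2\le\langle Py-Py',y-y'\rangle\le0.
$$
So disjointness is the first admissibility condition. For admissible $D$, (9) gives $\pi_1\equiv0$, and the formula for $\partial h^*$ gives (8). The last assertions follow from (8) and $r_1(z)=z-P(z+F(z))$. □

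For example, every nonempty closed convex $D\subseteq\mathcal C$ is admissible and gives $p=\frac12d_D^2$. So (I) can be achieved on every $\mathcal C$. In contrast, (6) shows that (E) cannot be achieved on any bounded $\mathcal C$ when $l\ge1$.

## 4 Gap Functions Satisfying the Equality

Call a closed convex set $D$ a *mirror* for $\mathcal C$ if $Z=\mathcal C\cap D$ is nonempty and
$$
d_{\mathcal C}^2(z)+d^2_{\mathcal C}(2P_Dz-z)=d_Z^2(z)\qquad\text{for all }z\in\Re^l.\tag{11}
$$

**Theorem 4.1** *A continuously differentiable $p$ satisfies (E) if and only if*
$$
p=d_D^2-\tfrac12d^2_{\mathcal C\cap D}\tag{12}
$$
*for some mirror $D$ for $\mathcal C$.*

We give three examples before the proof.

(a) Let $\mathcal C$ be a cone, and let $D$ be a subspace whose reflection maps $\mathcal C$ onto $\mathcal C^\circ$. Then $Z=\{0\}$, and (11) is Moreau's identity $d_{\mathcal C}^2+d^2_{\mathcal C^\circ}=\|\cdot\|^2$. The case of [TYF96] is $\mathcal C=\mathcal K\times\mathcal K^\circ$, with $D$ the diagonal. Another case is the Lorentz cone $\mathcal L=\{(a,b):b\ge\|a\|\}$, with $D=\{b=0\}$.

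(b) For any nonempty closed convex $S$, let $\mathcal C=\{(a,b):b\ge d_S(a)\}$. Since $d_{\mathcal C}(a,b)=d_{\mathcal L}(a-P_Sa,b)$, the hyperplane $\{b=0\}$ is a mirror. Here $p=\frac12(b^2-d^2_S(a))$.

(c) If $\mathcal C+\Re^l_+\subseteq\mathcal C$, then $Pz-z\ge0$ and so $2Pz-z\in\mathcal C$. Thus $\mathcal C$ is its own mirror, and $p=\frac12d^2_{\mathcal C}$.

The proof uses five lemmas. The first two concern the orthogonality condition
$$
\langle y-P_Zy,n\rangle=0\qquad\text{for all }y\in D,\ n\in N_D(y).\tag{13}
$$

**Lemma 4.1** *Let $Z\subseteq D$ be nonempty closed convex sets satisfying (13). Write any $z$ as $c+m+n$, where $c=P_ZP_Dz$, $m=P_Dz-c$ and $n=z-P_Dz$. Then $m\perp n$ and, for all $s,t\ge0$,*
$$
P_D(c+sm+tn)=c+sm,\qquad P_Z(c+sm+tn)=c.
$$

Proof. Orthogonality is (13). The curve $y(t)=c+e^tm$ starts in $D$ and satisfies $\dot y=(I-P_Z)y$. By (13) and the nonexpansiveness of $I-P_Z$,
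$$
\tfrac d{dt}\tfrac12d_D^2(y)=\langle y-P_Dy,\ (I-P_Z)y-(I-P_Z)P_Dy\rangle\le d_D^2(y).
$$
Gronwall's inequality and convexity give $c+sm\in D$ for all $s\ge0$. Since $n\in N_D(c+m)$ and $n\perp m$, we have $n\in N_D(c+sm)$ for all $s\ge0$. In particular $n\in N_Z(c)$, and this cone also contains $m$. □

**Lemma 4.2** *Suppose that $Z=\mathcal C\cap D$ is nonempty and that (12) and (13) hold. Then (E) is equivalent to (11).*

Proof. By Lemma 4.1,
$$
p(z)=\tfrac12(\|n\|^2-\|m\|^2),\qquad F(z)=m-n.\tag{14}
$$
Fix $\alpha\in(0,1)$, and put $m'=(1+\alpha)m$ and $n'=(1-\alpha)n$. By (2),
$$
2\alpha(\pi_\alpha+\pi_{1/\alpha})=d^2_{\mathcal C}(c+m'+n')+\alpha^2d^2_{\mathcal C}\big(c+(m'-n')/\alpha\big)-\|m'\|^2-\|n'\|^2.
$$
By Lemma 4.1, the set of triples $(c,m,n)$ is invariant under separate positive scalings of $m$ and $n$. Hence (E) holds for this $\alpha$ if and only if, for all triples,
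$$
d^2_{\mathcal C}(c+m+n)+\alpha^2d^2_{\mathcal C}\big(c+(m-n)/\alpha\big)=\|m\|^2+\|n\|^2.\tag{15}
$$
Condition (11) is (15) with $\alpha=1$.

Suppose that (15) holds for one $\alpha\in(0,1]$. Replace $(m,n)$ by $(tm,tn)$ and divide by $t^2$. Both terms on the left are then nondecreasing in $t$, because $d_{\mathcal C}$ is convex and vanishes at $c$. Their sum is constant, so each is constant. Thus the second term of (15) does not depend on $\alpha$, and (15) holds for every $\alpha$. Finally, (E) on $(0,1)$ implies (E) on $(0,\infty)$ by symmetry and continuity. □

In the next three lemmas we assume (E). We let $D$ be the set provided by Theorem 3.1 and put $Z=\mathcal C\cap D$. By (8), $Z=\{z\in\mathcal C:F(z)=0\}$. The crux is to prove that
$$
Z\ne\emptyset\qquad\text{and}\qquad d_Z^2=2d_{\mathcal C}^2\ \text{ on }D.\tag{16}
$$

**Lemma 4.3** *If (16) holds, then so do (12) and (13). Moreover, for $y\in D$ and $z=\frac12(y+P_Zy)$,*
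$$
(z-Pz)+QF(z)=\tfrac12(y-P_Zy).\tag{17}
$$

Proof. Put $c=P_Zy$, $m=\frac12(y-c)$ and $w=y-Py$, so that $z=c+m$. Let $V$ be the subspace parallel to the affine hull of $D$. The functions $\frac12d^2_{\mathcal C}$ and $\frac14d_Z^2$ agree on $D$, and their gradients at $y$ are $w$ and $m$. So $w-m\in V^\perp$, first for $y$ in the relative interior of $D$ and then for all $y\in D$ by continuity. As $z-Py=w-m$, (8) gives
$$
F(z+tn)=m-tn\qquad\text{for }n\in N_D(y),\ t\ge0.\tag{18}
$$

Since $m\in V$, we have $\langle w,m\rangle=\|m\|^2$. Also $\|w\|^2=2\|m\|^2$ by (16). Hence $w'=Py-c=2m-w$ is orthogonal to $w$ and has the same norm. It follows that $w$ is normal to $\mathcal C$ at $c+\frac12w'$, and so $z-Pz=\frac12w$.

By (6), $\|Qm\|=\|\frac12w'\|$. Since $w$ is polar to $\mathcal C_\infty$,
$$
\|Qm\|^2=\langle Qm,m\rangle\le\langle Qm,\tfrac12w'\rangle.
$$
These two relations force $Qm=\frac12w'$, which proves (17).

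By (6) and (18), $d^2_{\mathcal C}(z+tn)=\|Q(m-tn)\|^2$. Differentiating at $t=0^+$ and using (17), we get $\langle m,n\rangle=0$. This is (13).

Now decompose an arbitrary point as $c+m+n$ by Lemma 4.1. Apply (18) with $y=c+2m$ and $t=1$. It gives $F(c+m+n)=m-n$. Then $\pi_1=0$, (2) and (16) give
$$
p(c+m+n)=\tfrac12\|m-n\|^2-\tfrac12d^2_{\mathcal C}(c+2m)=\tfrac12(\|n\|^2-\|m\|^2),
$$
which is (12). □

**Lemma 4.4** *If $\mathcal C$ has nonempty interior $\Omega$, then (16) holds.*

Proof. *Step 1: the minimizer in (1) is constant for large parameters.* Let $z\in\Omega$, and choose $\tau>0$ with $z+2\tau F(z)\in\mathcal C$. A single $\tau$ works on any compact subset of $\Omega$. For $0<\alpha\le2\tau$ we have $\pi_\alpha=p-\frac\alpha2\|F\|^2$, so (E) reads
$$
\min_{\zeta\in\mathcal C}\Big\{2p-\langle F,\zeta-z\rangle+\frac\alpha2\big(\|\zeta-z\|^2-\|F\|^2\big)\Big\}=0.\tag{19}
$$
Let $c(z)=P(z+F/\tau)$ be the minimizer for $\alpha=\tau$. At $\zeta=c(z)$, the expression in braces is affine in $\alpha$, nonnegative on $(0,2\tau]$ and zero at $\tau$. It therefore vanishes identically. So $c(z)$ is the unique minimizer for all these $\alpha$. In particular it is independent of $\tau$ and continuous on $\Omega$, and
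$$
2p=\langle F,c(z)-z\rangle,\qquad\|z-c(z)\|=\|F\|.\tag{20}
$$
Put $\theta=\frac12\|F\|^2$. Taking $\alpha\downarrow0$ and $\alpha=\tau$ in (19), we obtain
$$
F(z)\in N_{\mathcal C}(c(z)),\qquad\theta(z)\le\tfrac12\|z-\zeta\|^2+\tfrac1\tau\langle F(z),c(z)-\zeta\rangle\quad(\zeta\in\mathcal C).\tag{21}
$$

*Step 2: $\nabla\theta(z)=z-c(z)$ on $\Omega$.* [This needs care, since $F$ is not yet known to be Lipschitz.] For $z'\in\Omega$, take $\zeta=c(z')$ in (21), and use (20) and the inclusion in (21) at $z'$. The result is
$$
\theta(z)-\theta(z')\le\langle z'-c(z'),z-z'\rangle+\tfrac12\|z-z'\|^2+\tfrac1\tau\langle F(z)-F(z'),c(z)-c(z')\rangle.
$$
Let $\gamma:[0,1]\to\Omega$ be a curve such that $\gamma$ and $F\circ\gamma$ are Lipschitz. Sum the inequality over a partition of $[0,1]$. The sums of the last two terms tend to zero with the mesh, since $c\circ\gamma$ is uniformly continuous. Doing the same for the reversed curve gives
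$$
\theta(\gamma(1))-\theta(\gamma(0))=\int_0^1\langle\gamma-c(\gamma),\dot\gamma\rangle\,dt.\tag{22}
$$

Now let $\gamma$ be any segment in $\Omega$, and put $\gamma_\epsilon=(I+\epsilon\nabla h)^{-1}\circ\gamma$. Since $h$ is convex, this resolvent is nonexpansive. So the curves $\gamma_\epsilon$ are uniformly Lipschitz, and $\|\gamma_\epsilon-\gamma\|\le\epsilon\|\nabla h(\gamma)\|$. Moreover, $F\circ\gamma_\epsilon=(\gamma-\gamma_\epsilon)/\epsilon-\gamma_\epsilon$ is Lipschitz. Hence (22) holds for $\gamma_\epsilon$ when $\epsilon$ is small. As $\epsilon\downarrow0$, we have $\gamma_\epsilon\to\gamma$ uniformly and $\dot\gamma_\epsilon\to\dot\gamma$ weakly in $L^2$. So (22) holds on all segments, which proves the claim.

*Step 3: $\|F\|=d_Z$ on $\mathcal C$.* By (20), $\|\nabla\theta\|^2=2\theta$. Thus $\|F\|=\sqrt{2\theta}$ is 1-Lipschitz on $\Omega$, and by continuity on $\mathcal C$.

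Take a maximal forward solution of $\dot z=c(z)-z$ from $z_0\in\Omega$. Along it $\dot\theta=-2\theta$, so its speed is $e^{-t}\|F(z_0)\|$. Also $z(t)\in e^{-t}z_0+(1-e^{-t})\mathcal C$, so it cannot approach the boundary in finite time. It therefore exists for all $t\ge0$, has length $\|F(z_0)\|$, and converges to a zero of $F$ in $\mathcal C$. Hence $Z\neq\emptyset$ and $d_Z\le\|F\|$ on $\Omega$. The Lipschitz bound gives the reverse inequality.

Consequently $\theta=\frac12d^2_Z$ and $c=P_Z$ on $\Omega$. By (21) and continuity,
$$
\|F(z)\|=d_Z(z),\qquad F(z)\in N_{\mathcal C}(P_Zz)\qquad\text{for all }z\in\mathcal C.
$$

*Step 4: conclusion.* Let $y\in D$, $z=Py$ and $c=P_Zz$. By (8), $F(z)=y-z$. This vector is normal to $\mathcal C$ at both $z$ and $c$, so it is orthogonal to $z-c$. Both vectors lie in $N_Z(c)$ and have norm $d_{\mathcal C}(y)$. Hence $P_Zy=c$ and $d^2_Z(y)=2d_{\mathcal C}^2(y)$. □

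**Lemma 4.5** *Relation (16) holds for every $\mathcal C$.*

Proof. Translate so that the affine hull $W$ of $\mathcal C$ is a subspace. By (1), the pair $(p|_W,\mathcal C)$ satisfies (E) in $W$. Its negative gradient is $F_1=P_WF|_W$. Its associated sets are $D_1=P_WD$ and $Z_1=\mathcal C\cap D_1$, because each $y\in D$ equals $z+F(z)$ with $z=Py\in W$. Lemmas 4.4 and 4.3 apply to this pair.

Since $P=PP_W$ is injective on $D$, so is $P_W$. Hence
$$
D=\{y+\Lambda y+e_0:\ y\in D_1\}
$$
for some $e_0\in W^\perp$ and some linear $\Lambda:W\to W^\perp$. We may choose $\Lambda$ so that $\Lambda^*$ maps into the subspace $V_1$ parallel to the affine hull of $D_1$.

Fix $e\in W^\perp$ and put $x=\Lambda^*e$. The vector $e-x$ is orthogonal to $D-D$, so (8) gives $F(z+t(e-x))=F(z)-t(e-x)$ for all real $t$. For $z\in W$, (6) becomes
$$
d^2_{\mathcal C}(z-tx)+t^2\|e\|^2=\|Q(F_1(z)+tx)\|^2.\tag{23}
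$$
Differentiating at $t=0$ gives
$$
\langle(z-Pz)+QF_1(z),x\rangle=0\qquad(z\in W).\tag{24}
$$
By (17), $x\perp y-P_{Z_1}y$ for all $y\in D_1$.

Take $c$ in the relative interior of $Z_1$, and let $U$ be the span of $Z_1-c$. For $y\in D_1$ near $c$, we have $y-P_{Z_1}y=P_{U^\perp}(y-c)$. These vectors $y-c$ span $V_1$, which contains $x$. Thus $\langle P_{U^\perp}x,x\rangle=0$, that is, $x\in U$.

At $z=c$, (23) reads $d^2_{\mathcal C}(c-tx)=\|Q(tx)\|^2-t^2\|e\|^2$. The left side vanishes for small $|t|$, and the right side is positively homogeneous of degree two in $t$. So both vanish for all $t$. Therefore $\pm x\in\mathcal C_\infty$ and $\|x\|=\|e\|$. Now (24) reduces to $\langle F_1(z),x\rangle=0$ on $W$. So $p|_W$, and with it $Z_1=\{z\in\mathcal C:F_1(z)=0\}$, is invariant under translation by $x$.

We have shown that $\Lambda^*$ is an isometry onto a subspace $X$ with $Z_1+X=Z_1$. Thus $\|\Lambda y+e_0\|=\|P_Xy+\Lambda^*e_0\|$. The set $Z=\{y\in Z_1:\Lambda y+e_0=0\}$ is obtained from $Z_1$ by fixing the $X$-component, so it is nonempty. For $y\in D_1$ and $e'=\Lambda y+e_0$,
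$$
d_Z^2(y+e')=d^2_{Z_1}(y)+2\|e'\|^2=2d^2_{\mathcal C}(y)+2\|e'\|^2=2d^2_{\mathcal C}(y+e').\qquad\square
$$

Proof of Theorem 4.1. If (E) holds, Lemmas 4.5 and 4.3 give (12) and (13), and Lemma 4.2 gives (11). Conversely, let $D$ be a mirror. For $y\in D$, $n\in N_D(y)$ and $t\ge0$, (11) gives
$$
d^2_{\mathcal C}(y+tn)+d^2_{\mathcal C}(y-tn)=d^2_Z(y+tn).
$$
Differentiation at $t=0^+$ yields (13), and Lemma 4.2 gives (E). □

The functions in examples (b) and (c) are generally not twice differentiable, so (4) does not settle whether $\pi_\alpha$ is differentiable. The next result shows that (E) itself guarantees this.

**Theorem 4.2** *If (E) holds, then $\nabla p$ is nonexpansive and $\pi_\alpha$ has the Lipschitz continuous gradient*
$$
\nabla\pi_\alpha=r_\alpha/\alpha-\alpha r_{1/\alpha}.
$$

Proof. The function $\frac12\|\cdot\|^2-p$ is convex by Theorem 3.1. So is $\frac12\|\cdot\|^2+p=d_D^2+\frac12(\|\cdot\|^2-d_Z^2)$. Hence $\nabla p$ is nonexpansive, and almost everywhere $M=\nabla^2p$ exists and is symmetric with spectrum in $[-1,1]$.

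By (E), it suffices to treat $\alpha<1$. Where $M$ exists, (4) and (E) give
$$
r_\alpha/\alpha=(I-\alpha M)^{-1}(M-\alpha I)\,r_{1/\alpha}.
$$
The map $\mu\mapsto(\mu-\alpha)/(1-\alpha\mu)$ fixes $\pm1$ and maps $(-1,1)$ into itself. By (5), $r_{1/\alpha}$ must therefore lie in the sum of the eigenspaces of $M$ for $\pm1$. Thus $r_\alpha=\alpha Mr_{1/\alpha}$ and $Mr_\alpha=\alpha r_{1/\alpha}$. By (4), the stated formula holds almost everywhere. Its right side is Lipschitz and $\pi_\alpha$ is locally Lipschitz, so it holds everywhere. □

## 5 Self-Dual Cones when $p$ is Twice Differentiable

A second derivative removes all nonquadratic examples.

**Theorem 5.1** *Let $p$ be twice differentiable. Then (E) holds if and only if, after a translation, $p(z)=-\frac12\langle Jz,z\rangle$ for a symmetric matrix $J$ with eigenvalues in $\{-1,0,1\}$, and*
$$
\mathcal C=\{z:\langle Jz,\zeta\rangle\le0\ \text{ for all }\zeta\in\mathcal C\}.\tag{25}
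$$

Proof. Assume (E). By (14), $\|F\|=d_Z$ everywhere. At $c\in Z$, the derivative of $F$ vanishes on the span of $Z-c$. If $c$ were a relative boundary point of $Z$, this span would contain a unit vector $e\in N_Z(c)$. Then $\|F(c+te)\|=t$ for $t\ge0$, a contradiction. So $Z$ is affine, and we translate it to a subspace.

Now $D+Z=D$, and Lemma 4.1 shows that $D$ is a cone. Thus $F=2P_D-I-P_Z$ is positively homogeneous. Being differentiable at $0$, it is a linear map $J$. Hence $D$ is a subspace, and $J$ acts as $0$, $1$ and $-1$ on $Z$, $D\cap Z^\perp$ and $D^\perp$, respectively. By (6), $\mathcal C=\{z:Jz\in(\mathcal C_\infty)^\circ\}$. This is a cone, so $\mathcal C_\infty=\mathcal C$ and (25) follows.

Conversely, (25) makes $\mathcal C$ a cone containing $\ker J$. Let $D=\ker J+\ker(J-I)$. Since $\langle Jz,z\rangle\le0$ on $\mathcal C$, we have $\mathcal C\cap D=\ker J$, and (12) holds. After factoring out $\ker J$, we are in example (a). □

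The kernel of $J$ contributes only variables on which $\pi_\alpha$ does not depend. Dropping them, we may take $z=(a,b)\in\Re^{l_1}\times\Re^{l_2}$ and
$$
J(a,b)=(a,-b),\qquad p(a,b)=\tfrac12(\|b\|^2-\|a\|^2).\tag{26}
$$
We now identify the problems for which this yields a merit function.

**Theorem 5.2** *Let $p$ be given by (26).*

*(i) A set is the zero set for some $\mathcal C$ satisfying (E) if and only if it is the graph of a nonexpansive map $\phi:\Re^{l_1}\to\Re^{l_2}$ with $\|\phi(a)\|=\|a\|$ for all $a$. In that case (I) holds with $\|r_1(a,b)\|=\|b-\phi(a)\|$.*

*(ii) For such $\mathcal C$ and $\phi$, let $A:\Re^q\to\Re^{l_1}$ and $B:\Re^q\to\Re^{l_2}$ be differentiable, and let $\alpha\ne1$. A stationary point $x$ of $\pi_\alpha(A(\cdot),B(\cdot))$ satisfies $B(x)=\phi(A(x))$, provided that*
$$
\nabla A(x)\xi+\nabla B(x)\eta\neq0\qquad\text{whenever }\eta\neq0\text{ and }\|\xi\|\le\|\eta\|.\tag{27}
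$$

Proof. (i) Assume (E). Since $F$ vanishes only at $0$, no translation occurs in Theorem 5.1, and $D=\Re^{l_1}\times\{0\}$. By (8), the first component of $P(2a,0)$ is $a$. So $P(2a,0)=(a,\phi(a))$ defines a map with graph $\Gamma$, and $r_1(a,b)=(0,b-\phi(a))$. On $\Gamma$ we have $p=\pi_1=0$, so $\phi$ preserves norms. By (25), $\langle a,a'\rangle\le\langle\phi(a),\phi(a')\rangle$. For a norm-preserving map, this is equivalent to nonexpansiveness.

Conversely, let $\phi$ be given. Consider the sets that contain its graph and satisfy $\langle Jz,z'\rangle\le0$ for all members $z,z'$. The graph itself is one. As in [BaF76] and [Sva03], use Zorn's lemma to choose a maximal one, $\mathcal C$.

Let $z=(a,b)$ belong to the right side of (25). Testing with $(a,\phi(a))$ gives $\|a\|^2\le\langle b,\phi(a)\rangle\le\|b\|\,\|a\|$. So $\langle Jz,z\rangle\le0$, and $z\in\mathcal C$ by maximality. Thus (25) holds, which makes $\mathcal C$ a closed convex cone, and (E) follows.

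Each point $z$ of the graph of $\phi$ satisfies $z\in\mathcal C$, $Jz\in\mathcal C^\circ$ and $z\perp Jz$. Hence $z=P(z+Jz)$ and $z\in\Gamma$. Since $\Gamma$ is itself a graph, the two sets coincide.

(ii) By (4), $\nabla\pi_\alpha=(I/\alpha+J)r_\alpha$, and this matrix is invertible. So $\nabla\pi_\alpha(z)=0$ implies $r_\alpha(z)=0$, and then $z\in\Gamma$ by (3). Differentiating (E) gives $r_\alpha=-\alpha Jr_{1/\alpha}$, whence
$$
\nabla\pi_\alpha=r_\alpha/\alpha-\alpha r_{1/\alpha}=J(r_\alpha-r_{1/\alpha}).
$$
Monotonicity of $N_{\mathcal C}$, applied to (3) at $\alpha$ and at $1/\alpha$, now yields
$$
\langle J\nabla\pi_\alpha,\nabla\pi_\alpha\rangle\le0.\tag{28}
$$
Thus $\nabla\pi_\alpha=(\xi,\eta)$ with $\|\xi\|\le\|\eta\|$. At a stationary point, (27) forces $\nabla\pi_\alpha=0$. □

The generalized complementarity problem of [TYF96] is the case $\phi=P_{\mathcal K}-P_{\mathcal K^\circ}$, $A=(G+H)/\sqrt2$, $B=(G-H)/\sqrt2$. For square problems, (27) is then their condition B2. Another case is the componentwise modulus of a complex vector, for which $\mathcal C$ can be taken to be a product of Lorentz cones. The map sending a symmetric matrix to its ordered eigenvalues also qualifies [HoW53]. [The two conditions on $\phi$ are among Gowda's axioms for Fan–Theobald–von Neumann systems [Gow19].]

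## 6 Replacement of $\mathcal C$ by a Convex Function

The requirement that $\phi$ preserve norms comes from using a set in (1). To see this, return to $z=(u,v)\in\Re^k\times\Re^k$, $J(u,v)=(v,u)$ and $p=-\langle u,v\rangle$. Replace the constraint in (1) by an added term $g(\zeta)$, where $g$ is closed, proper and convex.

We use the following known result [Sva03], [BaW09]. For every maximal monotone operator $\mathcal T$ on $\Re^k$, there is a closed proper convex $g$ with $g^*\circ J=g$ such that $g(u,v)=\langle u,v\rangle$ exactly when $v\in\mathcal T(u)$. Convex representations of monotone operators were used earlier to build variational principles and gap functions, generally nonsmooth, in [Gho08] and [BoD16].

**Theorem 6.1** *In this setting, (E) holds if and only if $g^*\circ J=g$. The resulting zero sets are exactly the graphs of the maximal monotone operators $\mathcal T$ on $\Re^k$. For such $g$, the function $\pi_\alpha$ is differentiable and satisfies (I), with*
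$$
\tfrac12\|r_1(u,v)\|^2=\|u-(I+\mathcal T)^{-1}(u+v)\|^2.
$$
*If $G,H:\Re^k\to\Re^k$ are differentiable and $\alpha\neq1$, then a stationary point $x$ of $\pi_\alpha(G(\cdot),H(\cdot))$ satisfies $H(x)\in\mathcal T(G(x))$, provided that $\nabla G(x)$ is nonsingular and $-\nabla G(x)^{-1}\nabla H(x)$ is positive definite.*

Proof. Let $e_\alpha g(y)=\min_\zeta\{g(\zeta)+\|\zeta-y\|^2/(2\alpha)\}$. Then $\pi_\alpha=p-\frac\alpha2\|z\|^2+e_\alpha g(z+\alpha Jz)$. Moreau's identity
$$
e_\alpha g(y)+e_{1/\alpha}g^*(y/\alpha)=\|y\|^2/(2\alpha)
$$
gives
$$
\pi_\alpha(z)+\pi_{1/\alpha}(z)=\big[e_{1/\alpha}g-e_{1/\alpha}(g^*\circ J)\big](z+Jz/\alpha).
$$
For $\alpha\ne1$ the matrix $I+J/\alpha$ is invertible, and a closed proper convex function is determined by its Moreau envelope. This proves the first assertion.

Now let $g^*\circ J=g$. We have $\Gamma=\{z:Jz\in\partial g(z)\}$, which is a monotone graph because $\partial g$ is monotone. By the Fenchel equality, $\Gamma=\{(u,v):g(u,v)=\langle u,v\rangle\}$. So every maximal monotone graph occurs, by the result quoted above.

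If $Jy=y$, Moreau's decomposition reads $y=\operatorname{prox}_g y+J\operatorname{prox}_g y$. With $y=z+Jz$, this shows that $z-r_1(z)=\operatorname{prox}_gy$ is a point of $\Gamma$ whose components sum to $u+v$. Hence $\Gamma$ is maximal monotone by Minty's theorem, and the formula for $r_1$ follows.

Relations (3) and (4) hold with $\partial g$ in place of $N_{\mathcal C}$. The proofs of Proposition 2.1 and of (28) therefore carry over, using the subgradient inequality and the monotonicity of $\partial g$. So (I) holds, and $\nabla\pi_\alpha=(\xi,\eta)$ satisfies $\langle\xi,\eta\rangle\le0$. At a stationary point, $\xi=-\nabla G^{-1}\nabla H\,\eta$. Positive definiteness gives $\xi=\eta=0$, so $r_\alpha=0$ by (4), and $(G(x),H(x))\in\Gamma$. □

When $g(u,v)=\delta_S(u)+\delta_S^*(v)$ for a closed convex set $S$, the function $\pi_\alpha$ is the D-gap function of [Pen97].

## 7 Conclusion and Extensions

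The residual bounds and the symmetry of [TYF96] both extend beyond the bilinear gap function, but to different extents. The bounds can be achieved on every closed convex set. The symmetry requires a mirror, and it then determines the gap function and makes the merit function differentiable. For twice differentiable gap functions, it leaves only self-dual cones.

Several questions remain. We have treated a general convex term $g$ only for the bilinear $p$. Our proofs use finite dimensionality, through Peano's theorem and relative interiors. Also, the cone in Theorem 5.2 is obtained nonconstructively. An explicit choice with an inexpensive projection for the eigenvalue map would give a computable implicit Lagrangian for inverse eigenvalue problems.
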